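# Realizable Second and Third Spectral Moments of Mobile Robot Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a robot network can be steered through the spectral moments of its adjacency matrix, provided that some placement of the robots has the desired moments. In this paper, we ask which targets have this property. We consider $n\ge3$ robots whose link weights decay exponentially with the $\ell_1$ or $\ell_2$ distance. For a given second moment, the possible third moments form an interval. We determine its lower end exactly, for every $n$ and every dimension: it is an explicit polygonal function that does not depend on the dimension. We determine its upper end exactly when the space contains $n$ equidistant points. For fixed dimension and second moment, we determine it up to an error that vanishes as $n\to\infty$. If the number of robots is free, we obtain a necessary and sufficient condition for realizability in every dimension. We also show that every formation has the same first three moments as a random union of cliques has in expectation, and that this random graph bounds $\operatorname{tr}f(A)$ from above whenever $f$ has a nonnegative fourth derivative.

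## I. Introduction

Averaging, synchronization and spreading in a team of robots all depend on the eigenvalues of its communication network. When link quality depends on distance, the team can change these eigenvalues by moving. Zavlanos, Preciado and Jadbabaie [1] proposed to do so with the weights $a_{ij}=e^{-c\|x_i-x_j\|}$, by gradient descent on the distance between the spectral moments $m_k=\frac1n\operatorname{tr}A^k$ and their desired values. They also proposed the cheaper alternative of controlling only the first few moments. Their analysis presupposes that the target is realizable, and their simulations take the target from a known formation.

Related work has matched spectral moments by adding and removing edges [2], and has optimized spectral quantities of point sets on spheres and tori [3]. To our knowledge, the set of targets that a designer may request has not been studied. The question is independent of the controller, since no motion can approach a target outside the closure of this set.

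In this paper, we study the first case in which the moments constrain each other. Since $m_1=0$, this is the pair $(m_2,m_3)$. We show that the values of $m_3$ compatible with $m_2=m$ form an interval (Theorem 8). Its lower end is an explicit polygonal function $L_n(m)$, which need not be convex and is the same in all dimensions. Its upper end is $(n-2)m^{3/2}/\sqrt{n-1}$ if the robots can be equidistant. In fixed dimension, the upper end is $\sqrt n\,m^{3/2}-\frac32m+o(1)$ as $n\to\infty$ with $m$ fixed. If the team size $n\geq 3$ may be chosen, a target is realizable exactly when
$$m_2>0\quad\text{and}\quad m_3>\lfloor m_2\rfloor\,(2m_2-\lfloor m_2\rfloor-1)$$
(Corollary 12). Thus, integrality constraints appear although positions and weights vary continuously. We explain this by a comparison with random unions of cliques, which also gives sharp inequalities for higher moments (Theorem 10).

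Our approach is to write the distances as sums of cuts [4] and to exchange weight between cuts, in the spirit of pipage rounding [5]. The closest earlier results concern the least number of triangles in a graph of given order and size. The answer conjectured by Lovász and Simonovits [6] was proved asymptotically by Razborov [7], exactly for large graphs of density bounded away from one by Liu, Pikhurko and Staden [8], and in full in a recent preprint [9]. After an affine change of coordinates, $L_n$ turns out to be their extremal function. Our proof uses none of these theorems, but Remark 9 gives a second route to the lower bound through [9], which extends it to every metric. Exponential kernels are also known to be averages of random partition matrices [10]–[12]. Our comparison uses such partitions at twice the usual rate, together with a trace inequality of Heinävaara [13].

Section II introduces the cut representation and states the problem. Section III-A constructs the lower boundary, Section III-B describes the realizable region, and Section III-C treats higher moments and teams of free size. Section IV contains two examples.

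## II. Preliminaries & Problem Definition

### A. Notation and Preliminaries

Fix $n\ge3$, $d\ge1$ and $z\in\{1,2\}$. A *formation* is a list $x=(x_1,\dots,x_n)$ of distinct points of $\mathbb R^d$. Its adjacency matrix $A(x)$ has zero diagonal and entries $a_{ij}=e^{-c\|x_i-x_j\|_z}$, where $c>0$. By rescaling space, we take $c=1$. The moments $m_k=\frac1n\operatorname{tr}A^k$ satisfy
$$m_2=\frac2n\sum_{i<j}a_{ij}^2,\qquad m_3=\frac6n\sum_{i<j<k}a_{ij}a_{jk}a_{ki}.\tag{1}$$
We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $A$, and $\mu_i=1+\lambda_i$ for those of $K=I+A$. Then
$$\sum_i\mu_i=n,\qquad\sum_i\mu_i^2=n(1+m_2),\qquad\sum_i\mu_i^3=n(1+3m_2+m_3).\tag{2}$$

A *cut* $S$ is an unordered division of the robots into two nonempty sets. Let $\delta_S(i,j)$ equal $1$ if $S$ separates $i$ from $j$, and $0$ otherwise. Given a parameter $u_S\in[0,1]$ for each cut, define the *cut network* $K(u)$ by
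$$K(u)_{ij}=\prod_{S:\ \delta_S(i,j)=1}\sqrt{u_S}.\tag{3}$$
By its adjacency matrix and moments we mean $A=K(u)-I$ and the moments of $A$. The cut networks on $n$ robots form a compact connected set that is closed under entrywise products. They are positive semidefinite, by the Schur product theorem.

The first lemma is the standard cut decomposition of $\ell_1$ metrics [4].

**Lemma 1.** *For every formation, $I+A(x)=K(u)$ for some $u$ with all $u_S>0$.*

*Proof.* For points on a line, each gap between consecutive points defines a cut, and a distance is the sum of the gaps that it spans. An $\ell_1$ distance is a sum of such distances over the coordinates. An $\ell_2$ distance is a constant multiple of their average over all directions. In both cases, $\|x_i-x_j\|_z=\sum_Sw_S\delta_S(i,j)$ with $w_S\ge0$. Take $u_S=e^{-2w_S}$. ∎

**Lemma 2.** *A direct sum of cut networks is a cut network. Every cut network is a direct sum of cut networks whose parameters are all positive.*

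*Proof.* To form a direct sum of two or more blocks, use parameter $0$ on each cut that separates a block from the other robots. Extend each cut of a block, with its parameter, by putting all other robots on one of its sides. The entrywise product of these factors is the direct sum.

Conversely, the cuts with $u_S=0$ divide the robots into blocks, and the entries between different blocks vanish. Only cuts with $u_S>0$ split a block. Multiplying the parameters of those that split it in the same way gives the required representation. ∎

The *cluster network* of a partition $\pi=(n_1,\dots,n_q)$ of $n$ is the direct sum of all-ones matrices of these sizes. Its moments $(m_2,m_3)$ are
$$v(\pi)=\frac1n\Big(\sum_in_i(n_i-1),\ \sum_in_i(n_i-1)(n_i-2)\Big).\tag{4}$$
A *linked cluster network* is a cluster network in which, optionally, two clusters of sizes $p\ge b$ are joined by a common weight $\sqrt u\in[0,1]$. The link replaces the eigenvalues $p$ and $b$ of $K$ by the roots of
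$$\mu^2-(p+b)\mu+pb(1-u)=0.\tag{5}$$
By (1), both $m_2$ and $m_3$ are affine in $u$.

Every linked cluster network is a limit of collinear formations. To see this, shrink each cluster to a point, keep the linked pair at the appropriate distance, and let the other distances between clusters grow.

We will use the following result in Section III-C.

**Lemma 3** (Heinävaara [13, Corollary 1.2]). *Let $X$ and $Y$ be Hermitian matrices, and let $f:\mathbb R\to\mathbb R$ be smooth with $f^{(4)}\ge0$. Then $r\mapsto\operatorname{tr}f(X+rY)$ is smooth and has a nonnegative fourth derivative.*

### B. Problem Definition

Under the kinematic model of [1], the velocities are free inputs, so the robots can be driven to any formation. The only obstruction to reaching a target is that no formation has the desired moments.

**Problem 4** (Realizability of spectral moments). *Determine the pairs $(m_2^\star,m_3^\star)$ for which some formation of $n$ robots in $\mathbb R^d$ satisfies $m_2(x)=m_2^\star$ and $m_3(x)=m_3^\star$.*

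By (1), every formation has $0<m_2<n-1$. For $m$ in this range, let $\mathcal I_{n,d}(m)$ be the set of third moments of formations with $m_2=m$, and let $U_{n,d}(m)$ be its supremum. We omit $z$ from the notation.

## III. Realizability of Spectral Moments

### A. Boundary Construction

For $2\le q\le n$ and $0\le b\le\lfloor n/q\rfloor$, let $\pi(q,b)$ be the partition with one cluster of size $b$, in which the other $n-b$ robots are divided as evenly as possible among $q-1$ clusters. Empty clusters are discarded. Order these partitions by $q$, and then by $b$. The last partition for $q$ coincides with the first one for $q+1$.

The step from $\pi(q,b-1)$ to $\pi(q,b)$ replaces two sizes $(p+1,b-1)$ by $(p,b)$, where
$$p=\Big\lfloor\frac{n-b}{q-1}\Big\rfloor\ge b.$$
By (4), this step decreases $m_2$ by $2(p-b+1)/n>0$, along a segment of slope $\frac32(p+b-2)\ge0$. The sequence starts at a single cluster and ends at $n$ singletons. Therefore, the polygonal line through the points $v(\pi(q,b))$ is the graph of a continuous nondecreasing function on $[0,n-1]$. We denote this function by $L_n$.

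The key step in proving that $L_n$ is the lower boundary is the following exchange.

**Lemma 5.** *Let $K(u)$ be a cut network whose parameters are all positive. If two different cuts $S$ and $T$ have $u_S,u_T<1$, then some cut network on the same robots has the same second moment and a strictly smaller third moment.*

*Proof.* Let $R$ be the cut with $\delta_R\equiv\delta_S+\delta_T\pmod 2$. It differs from both $S$ and $T$. The cuts $S$ and $T$ divide the robots into three or four nonempty cells. Two robots in different cells are separated by exactly two of $S,T,R$.

Put $\sigma_S=\sum_{i<j}a_{ij}^2\delta_S(i,j)>0$, and define $\sigma_T$ likewise. For small $t\ne0$, let
$$\alpha=\frac t{\sigma_S},\qquad\beta=-\frac t{\sigma_T},\qquad\rho=\sqrt{\frac{(1+\alpha)(1+\beta)}{1+\alpha+\beta}}.$$
Since $\alpha\beta<0$, we have $\rho<1$. Multiply $u_S$, $u_T$ and $u_R$ by
$$\frac{1+\alpha}\rho,\qquad\frac{1+\beta}\rho,\qquad\rho,$$
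respectively. For small $t$ of either sign, the new parameters lie in $(0,1]$, even if $u_R=1$. Checking the three kinds of separated pairs, we find that $a_{ij}^2$ is multiplied by
$$1+\alpha\,\delta_S(i,j)+\beta\,\delta_T(i,j).\tag{6}$$
Since $\alpha\sigma_S+\beta\sigma_T=0$, the second moment is unchanged.

Now consider a term $a_{ij}a_{jk}a_{ki}$ of (1). If its robots lie in one cell, the term is unchanged. If they lie in two cells, two of its edges join these cells, so the term is multiplied by a factor (6), which is affine in $t$. If they lie in three cells, the term is multiplied by
$$\sqrt{(1+\alpha)(1+\beta)(1+\alpha+\beta)}=\rho\,(1+\alpha+\beta)<1+\alpha+\beta.$$
There is at least one positive term of this last kind. Hence, for some constant $\kappa$, the new third moment is strictly less than $m_3+\kappa t$ for all small $t\ne0$. Choose the sign of $t$ so that $\kappa t\le0$. ∎

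**Lemma 6.** *Let $0\le m\le n-1$. The minimum of $m_3$ over all cut networks with $m_2=m$ is $L_n(m)$, and a linked cluster network attains it.*

*Proof.* The set of cut networks is compact and connected, and contains the identity and all-ones matrices. So a minimizer exists.

*Step 1: reduction to one link.* Decompose a minimizer into blocks by Lemma 2. Traces add over blocks, so Lemma 5 shows that each block has at most one parameter below $1$. Each block is thus a cluster, or two clusters linked with $0<u<1$.

Suppose that two blocks have links. Both moments are affine in the two link parameters, and $m_2$ is strictly increasing in each. Vary the parameters in opposite directions so that $m_2$ stays fixed. By minimality, $m_3$ stays fixed too. We may continue until a parameter reaches $0$ or $1$, which removes one link. Repeating this gives a minimizer that is a linked cluster network.

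*Step 2: the possible spectra.* Call a list of $n$ nonnegative numbers with sum $n$ *admissible* if either all entries are integers, or exactly two are not and some integer lies between those two.

The admissible lists are precisely the spectra of the matrices $K$ of linked cluster networks. Indeed, the roots of (5) have an integer sum and satisfy $0\le\mu'\le b\le p\le\mu$. Conversely, given the nonintegers $\mu>\mu'$ of an admissible list, take $p=\lfloor\mu\rfloor$ and $b=\lceil\mu'\rceil$. Then $1\le b\le p$, $p+b=\mu+\mu'$ and $0<\mu\mu'<pb$, so we may take $u=1-\mu\mu'/(pb)$.

By (2), the spectrum of our minimizer has the least sum of cubes among admissible lists with its sum of squares.

*Step 3: an exchange of eigenvalues.* Let $y_1\ge y_2\ge y_3>0$ be three entries of this spectrum that include all its nonintegers. We claim that no integer $j$ satisfies $y_2<j<y_1$.

Suppose otherwise, and put $g(y)=(y-y_1)(y-y_2)(y-y_3)$. As $\varepsilon$ increases from $0$ to $-g(j)>0$, the roots of $g+\varepsilon$ remain real. The largest and smallest roots strictly decrease, and the middle root strictly increases. Their sum and their sum of squares are constant, while their sum of cubes decreases by $3\varepsilon$.

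Stop at the first $\varepsilon>0$ for which some root is an integer. This happens no later than $\varepsilon=-g(j)$, and the roots then satisfy
$$y_1'\ge j\ge y_2'>y_3'\ge0.$$
Their sum is an integer, so either none or two of them are nonintegers. If $y_1'$ is one of two nonintegers, then $j$ lies between them. If the nonintegers are $y_2'$ and $y_3'$, we use that $[y_3,y_2]\subset(y_3',y_2')$. The interval $[y_3,y_2]$ contains an integer, either as an endpoint or by admissibility of the original list. In every case the new list is admissible, which contradicts minimality.

*Step 4: identification.* Let $q$ be the number of positive entries. Suppose first that all entries are integers. If $q\le2$, the partition is some $\pi(2,b)$. If $q\ge3$, apply Step 3 to the largest entry and the two smallest positive entries. It shows that, apart from the smallest one, the positive entries differ by at most $1$. The partition is therefore some $\pi(q,b)$.

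Suppose now that $\mu>\mu'$ are nonintegers, and define $p$ and $b$ as in Step 2. Let $y$ be any other positive entry. An integer lies between $\mu'$ and $\mu$, so Step 3 excludes $y<\mu'$. It then excludes an integer strictly between $y$ and $\mu$, so $y\in\{p,p+1\}$.

Replacing $(\mu,\mu')$ by $(p,b)$ thus gives $\pi(q,b)$, and replacing it by $(p+1,b-1)$ gives $\pi(q,b-1)$. With $\mu+\mu'$ fixed, the sums in (2) are affine in $\mu\mu'$, and this product lies between $(p+1)(b-1)$ and $pb$. So the moments lie on the segment joining $v(\pi(q,b-1))$ to $v(\pi(q,b))$.

In both cases, the minimizer lies on the graph of $L_n$. ∎

Steps 2–4 play the role that [8, Proposition 1.8] plays for graphs.

### B. Realizability Analysis

Every symmetric matrix satisfies $\operatorname{tr}A^3\le(\operatorname{tr}A^2)^{3/2}$. In fixed dimension, the geometry forces a correction to this bound.

**Lemma 7.** *There is a constant $C_d$, depending only on $d$, such that every formation in $\mathbb R^d$ satisfies*
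$$\operatorname{tr}A^3\le\tau^{3/2}-\tfrac32\tau+C_d\,\tau^{1-1/(4d+8)},\qquad\text{where }\tau=\operatorname{tr}A^2.$$

*Proof.* Put $\eta=\tau^{-1/(4d+8)}$, so that $\eta^{d+2}=\tau^{-1/4}$. If $\eta>1/4$, the claim follows from $\operatorname{tr}A^3\le\tau^{3/2}$ once $C_d\ge6$. Assume $\eta\le1/4$. Below, implied constants depend only on $d$.

Let $\sigma=\tau-\lambda_1^2$. Then
$$\sqrt\tau-\frac\sigma{\sqrt\tau}\le\lambda_1\le\sqrt\tau-\frac\sigma{2\sqrt\tau}.\tag{7}$$
If $\sigma\ge3\sqrt\tau$, the claim follows from $\operatorname{tr}A^3\le\lambda_1\tau$. Assume, therefore, that $\sigma<3\sqrt\tau$, so that $\lambda_1\ge\sqrt\tau-3$. Let $w$ be an eigenvector for $\lambda_1$ with $\|w\|_2^2=\lambda_1$. Computing the squared Frobenius norm of $A-ww^T$ in two ways gives
$$\sigma=\sum_iw_i^4+\sum_{i\ne j}(a_{ij}-w_iw_j)^2.\tag{8}$$

Call robot $i$ *light* if $w_i^2\le1-2\eta$. We show that light robots carry little of the mass of $w$. Tile $\mathbb R^d$ by cubes of side $\eta/d$, which have diameter at most $\eta$. Two light robots in the same cube satisfy
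$$a_{ij}-w_iw_j\ge e^{-\eta}-(1-2\eta)\ge\eta.$$
By (8), a cube with $N$ light robots has $N(N-1)\eta^2\le\sigma$. Hence $N=O(\tau^{1/4}/\eta)$.

For any robot $i$, summing over the cubes $Q$ gives
$$\sum_Q\sup_{y\in Q}e^{-\|y-x_i\|_z}\le e^\eta(d/\eta)^d\int_{\mathbb R^d}e^{-\|y\|_z}\,dy=O(\eta^{-d}).$$
Let $A'$ and $w'$ be the restrictions of $A$ and $w$ to the light robots. The row sums of $A'$, and hence its spectral norm, are $O(\tau^{1/4}\eta^{-d-1})=O(\eta\sqrt\tau)$. By (8), $A'-w'w'^T$ has spectral norm at most $\sqrt\sigma$. It follows that
$$\|w'\|_2^2\le\|A'\|+\sqrt\sigma=O(\eta\sqrt\tau).$$

The diagonal terms of (8) for the remaining robots now give
$$\sigma\ge(1-2\eta)\big(\lambda_1-\|w'\|_2^2\big)\ge\sqrt\tau-O(\eta\sqrt\tau).$$
Finally, by (7) and the bound $\sigma<3\sqrt\tau$,
$$\operatorname{tr}A^3\le\lambda_1^3+\sigma^{3/2}=\lambda_1\tau-\lambda_1\sigma+\sigma^{3/2}\le\tau^{3/2}-\tfrac32\sigma\sqrt\tau+O(\tau^{3/4}).$$
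Substituting the lower bound on $\sigma$ and using $\tau^{3/4}\le\eta\tau$ proves the claim. ∎

We can now describe the realizable region.

**Theorem 8.** *Let $n\ge3$, $d\ge1$, $z\in\{1,2\}$ and $0<m<n-1$. Then $\mathcal I_{n,d}(m)$ is a nonempty interval with the following properties.*

*(i) Its lower endpoint is $L_n(m)$, and this endpoint is not attained.*

*(ii) Its upper endpoint satisfies*
$$U_{n,d}(m)\le\frac{n-2}{\sqrt{n-1}}\,m^{3/2}.$$
*A formation attains this bound if and only if its robots are equidistant. In particular, if $d\ge n-1$, or if $z=1$ and $d\ge n/2$, then*
$$\mathcal I_{n,d}(m)=\Big(L_n(m),\ \frac{n-2}{\sqrt{n-1}}\,m^{3/2}\Big].$$

*(iii) In every dimension,*
$$0\le U_{n,d}(m)-\Big(\sqrt n\,m^{3/2}-\tfrac32m\Big)\le C_d\,m\,(nm)^{-1/(4d+8)}.$$

*Proof.* The set of formations is connected when $d\ge2$. When $d=1$, we relabel the robots and use the connected set $x_1<\dots<x_n$. For each formation, $m_2(sx)$ decreases from $n-1$ to $0$ as $s$ runs over $(0,\infty)$, with negative derivative. So there is a unique scale $s(x)$ with $m_2(s(x)x)=m$, and it depends continuously on $x$. The set $\mathcal I_{n,d}(m)$ is the range of $x\mapsto m_3(s(x)x)$, and is therefore a nonempty interval.

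Its closure contains the third moment of every linked cluster network with $m_2=m$. To see this, take collinear formations whose matrices converge to that network, and rescale each to have $m_2=m$. Rescaling moves all the $a_{ij}^2$ in the same direction, and the change in their sum tends to zero. So the rescaled matrices have the same limit.

(i) By Lemmas 1 and 6 and the previous paragraph, the infimum is $L_n(m)$. A formation has at least two cuts with $u_S<1$, since a single cut cannot separate all pairs of three robots. By Lemma 5, no formation attains the infimum.

(ii) The inequality is the classical bound on sample skewness [14], whose proof we include. Put $r=\sqrt{m/(n-1)}\in(0,1)$. Since the eigenvalues sum to zero, the Cauchy–Schwarz inequality gives $\lambda_i^2\le(n-1)(nm-\lambda_i^2)$, and so $\lambda_i\le(n-1)r$. Hence
$$0\le\frac1n\sum_i\big((n-1)r-\lambda_i\big)(\lambda_i+r)^2=(n-1)(n-2)r^3-m_3.$$
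Equality forces every eigenvalue to be $(n-1)r$ or $-r$, and the trace shows that the former is simple. Then $A+rI$ has rank one and constant diagonal $r$, so all weights equal $r$.

Conversely, equidistant points can be scaled to have all weights equal to $r$, and they then attain the bound. A regular simplex for $z=2$, and a subset of the points $\pm e_1,\dots,\pm e_d$ for $z=1$, provide such points in the stated dimensions.

(iii) The upper estimate is Lemma 7 with $\tau=nm$. For the lower estimate, take one cluster of size $p\in\{1,\dots,n\}$ and $n-p$ singletons. Here $\tau=p(p-1)$ and
$$\operatorname{tr}A^3=\tau\Big(\sqrt{\tau+\tfrac14}-\tfrac32\Big)\ge\tau^{3/2}-\tfrac32\tau.$$
Linking the cluster to one singleton traces the segment from this point $(\tau,\operatorname{tr}A^3)$ to the corresponding point for $p+1$. The function $\tau^{3/2}-\frac32\tau$ is convex, so these segments lie on or above its graph. They cover all $\tau\in[0,n(n-1)]$, including $\tau=nm$. ∎

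For fixed $m$, the bound in (ii) is $\sqrt n\,m^{3/2}+o(1)$. Confining a large team to any fixed dimension thus lowers the upper end by $\frac32m+o(1)$.

**Remark 9** (Other metrics and triangles in graphs). With the help of [9], the bound $m_3\ge L_n(m_2)$ extends to exponential weights in every metric, including shortest-path distance among obstacles. Put $\omega_{ij}=1-a_{ij}^2$. Let $e$ be the sum of the $\omega_{ij}$ over $i<j$, and let $\Delta$ be the sum of the $3\times3$ principal minors of $K$. Then
$$e=\binom n2-\frac n2m_2,\qquad\Delta=\binom n3-\frac{n(n-2)}2m_2+\frac n3m_3.$$
For a cluster network, $e$ and $\Delta$ count the edges and triangles of the complete multipartite graph whose parts are the clusters. In these coordinates, $L_n$ becomes the linear interpolation of the function $h^*(n,e)$ of [8, Definition 1.1]. The triangle case of [9], with [8, Proposition 1.8], states that every graph with $n$ vertices and $e$ edges has at least $h^*(n,e)$ triangles.

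By the triangle inequality, the squared weights among three robots can be written as $y_1y_2$, $y_1y_3$, $y_2y_3$ with $y_l\in(0,1]$. Their principal minor exceeds the product of their three $\omega$'s by
$$y_1y_2y_3\,(2-y_1-y_2-y_3+y_1y_2y_3).$$
The last factor is affine in each variable and nonnegative at the vertices of $[0,1]^3$. Hence $\Delta\ge\sum_{i<j<k}\omega_{ij}\omega_{jk}\omega_{ki}$.

This sum is concave along any transfer of weight between two of the $\omega$'s. Without increasing it or changing $e$, we can therefore make all but at most one of them equal to $0$ or $1$. The sum then interpolates the triangle counts of two graphs with $\lfloor e\rfloor$ and $\lceil e\rceil$ edges, which gives the bound. No other statement in this paper depends on [9].

### C. Comparison with Random Clusters

Given a cut network $K(u)$, declare each cut $S$ to be a *wall* with probability $1-u_S$, independently. Join two robots when no wall separates them. The result is a random disjoint union of cliques, and we denote its adjacency matrix by $\mathbf B$.

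For a formation with $z=1$, this amounts to placing walls perpendicular to each axis at the points of a Poisson process of rate $2c$. Rate $c$ would reproduce the entries of $A$ in expectation, as in [10]–[12]. Rate $2c$ reproduces its low-order moments.

**Theorem 10.** *Let $A$ be the adjacency matrix of a cut network, in particular of a formation. If $f\in C^4[-1,n-1]$ and $f^{(4)}\ge0$, then*
$$\operatorname{tr}f(A)\le\mathbb E\operatorname{tr}f(\mathbf B).\tag{9}$$
*Equality holds for all polynomials of degree at most three.*

*Proof.* All eigenvalues in (9) lie in $[-1,n-1]$. By approximating $f^{(4)}$ uniformly on this interval and integrating four times, we may assume that $f$ is smooth on $\mathbb R$ with $f^{(4)}\ge0$.

Fix all parameters except $u_S=r^2$. Then $A=X+rY$, where $X$ contains the entries within the two sides of $S$, and $rY$ contains those across it. Changing the signs of the coordinates on one side conjugates $X+rY$ to $X-rY$. So $g(r)=\operatorname{tr}f(X+rY)$ is even, and $g^{(4)}\ge0$ by Lemma 3.

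Since $g$ is even, $(1-r^2)g(0)+r^2g(1)$ is its Hermite interpolant at the nodes $-1,0,0,1$. For $r\in[0,1]$, the interpolation error is $g^{(4)}(\xi)\,r^2(r^2-1)/24\le0$ for some $\xi$. Therefore,
$$g(\sqrt{u_S})\le(1-u_S)\,g(0)+u_S\,g(1).$$
In other words, replacing $u_S$ by a Bernoulli variable of mean $u_S$ does not decrease the expected trace. Doing this for each cut in turn proves (9). For polynomials of degree at most three, apply (9) to $f$ and $-f$. ∎

**Corollary 11.** *For $f$ as in Theorem 10, and in every dimension,*
$$\sup_x\operatorname{tr}f(A(x))=\max_{(n_1,\dots,n_q)}\sum_{i=1}^q\big[f(n_i-1)+(n_i-1)f(-1)\big],$$
*where the maximum runs over the partitions of $n$.*

*Proof.* The right-hand side of (9) is an average of the values of cluster networks. Each cluster network is a limit of collinear formations. ∎

For instance, an inequality $m_4\le\gamma_0+\gamma_2m_2+\gamma_3m_3$ holds for all formations of $n$ robots if and only if it holds for all cluster networks on $n$ robots.

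We can now solve Problem 4 when the designer may choose the size of the team. Define the continuous function
$$\phi(m)=j(2m-j-1),\qquad j=\lfloor m\rfloor.$$

**Corollary 12.** *Fix $d\ge1$ and $z\in\{1,2\}$. A pair $(m_2^\star,m_3^\star)$ is realized by a formation of some size $n\ge3$ if and only if $m_2^\star>0$ and $m_3^\star>\phi(m_2^\star)$. In that case, it is realized for every sufficiently large $n$.*

*Proof.* For a cut network, let $D$ be the degree in $\mathbf B$ of a uniformly random robot. Theorem 10 gives $m_2=\mathbb ED$ and $m_3=\mathbb E[D(D-1)]$. Since $D$ is an integer,
$$0\le\mathbb E[(D-j)(D-j-1)]=m_3-\phi(m_2),\qquad j=\lfloor m_2\rfloor.$$
This use of integrality is familiar from Yamada's condition for point processes [15]. By Lemma 6, it gives $L_n\ge\phi$. Necessity now follows from Theorem 8(i).

Cluster networks whose sizes all lie in $\{j+1,j+2\}$ satisfy $m_3=\phi(m_2)$, so $L_n=\phi$ at their second moments. Since $j+1$ and $j+2$ are coprime, these second moments become dense in $[j,j+1]$ as $n\to\infty$. As $L_n$ is nondecreasing, it follows that $L_n(m)\to\phi(m)$ for each $m$. For $m>0$, Theorem 8(iii) gives $U_{n,d}(m)\to\infty$. Hence $m_3^\star\in\mathcal I_{n,d}(m_2^\star)$ for all large $n$. ∎

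**Remark 13** (Four moments). The criterion in Corollary 12 does not involve the dimension. No such criterion exists for four moments. Take the first four moments of $N\ge3$ equidistant robots with common weight $r$. A formation of any size $n$ with these moments satisfies
$$\operatorname{tr}\big[(A-(N-1)rI)^2(A+rI)^2\big]=0.$$
Its only eigenvalues are thus $(N-1)r$ and $-r$. The former is simple by the Perron–Frobenius theorem, so the trace gives $n=N$. By Theorem 8(ii), the robots are equidistant. For fixed $d$, a volume argument excludes this when $N$ is large.

## IV. Numerical Examples

The values below are computed directly from the formulas of Section III.

**Example 14** (Six robots). The graph of $L_6$ joins the points
$$(0,0),\quad(1,0),\quad(\tfrac43,1),\quad(2,2),\quad(5,20).$$
These come from six singletons and from the partitions $(2,2,2)$, $(3,2,1)$, $(3,3)$ and $(6)$. The successive slopes are $0$, $3$, $\frac32$ and $6$, so the realizable region is not convex.

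Consider the desired eigenvalues
$$\{1.6,\ 1.5,\ -0.1,\ -1,\ -1,\ -1\}.$$
They sum to zero, none is below $-1$, and their moments are $m_2^\star\approx1.303$ and $m_3^\star=0.745$. Since $L_6(m_2^\star)=0.91$, no control law can make six robots approach these two moments, in any dimension. On the other hand, $\phi(m_2^\star)\approx0.607$. Every sufficiently large team can therefore realize the same two moments exactly, even on a line.

**Example 15** (Ten robots). The random geometric target in [1] has $n=10$, $m_2^\star=3.11$ and $m_3^\star=13.45$. Its second moment lies between those of $v(4,4,2)=(2.6,4.8)$ and $v(5,4,1)=(3.2,8.4)$. By Theorem 8, every formation with this second moment satisfies
$$7.86<m_3\le\tfrac83(3.11)^{3/2}\approx14.63,$$
and all these values occur in nine dimensions. A cluster of six robots linked to a seventh, with the other three isolated, gives $m_3=12.825$ at the same second moment. Thus, every value in $(7.86,\,12.825)$ already occurs on a line.

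## V. Conclusions and Future Research

In this paper, we described the second and third spectral moments available to robots with exponentially decaying link weights. We found the lower boundary exactly, for all $n\ge3$ and all dimensions. We found the upper boundary exactly when equidistant formations exist, and asymptotically in each fixed dimension. For teams of free size, we obtained a complete criterion. The comparison with random clusters further reduces the maximization of $\operatorname{tr}f(A)$, for $f^{(4)}\ge0$, to a choice of cluster sizes.

The exact upper boundary for a given team in low dimension remains open, as does the realizable region for four moments. It would also be interesting to know whether the networks of Lemma 6 minimize other spectral costs at a given second moment, such as $\log\det(I+\gamma K)$ for $\gamma>0$.

## References

[1] M. M. Zavlanos, V. M. Preciado and A. Jadbabaie, "Spectral control of mobile robot networks," arXiv:1010.0034, 2010.

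[2] V. M. Preciado, M. M. Zavlanos and A. Jadbabaie, "Spectral design of dynamic networks via local operations," arXiv:1112.0765, 2011.

[3] B. Osting and J. L. Marzuola, "Spectrally optimized pointset configurations," arXiv:1511.01185, 2015.

[4] M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.

[5] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[6] L. Lovász and M. Simonovits, "On the number of complete subgraphs of a graph II," in *Studies in Pure Mathematics*, Birkhäuser, 1983.

[7] A. A. Razborov, "On the minimal density of triangles in graphs," *Combin. Probab. Comput.*, vol. 17, 2008.

[8] H. Liu, O. Pikhurko and K. Staden, "The exact minimum number of triangles in graphs of given order and size," arXiv:1712.00633, 2017.

[9] "A proof of the Lovász–Simonovits conjecture," preprint, arXiv:2612.39264, 2026.

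[10] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Advances in Neural Information Processing Systems*, 2007.

[11] M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. M. Roy and Y. W. Teh, "The Mondrian kernel," arXiv:1606.05241, 2016.

[12] E. O'Reilly and N. Tran, "Stochastic geometry to generalize the Mondrian process," arXiv:2002.00797, 2020.

[13] O. Heinävaara, "Tracial joint spectral measures," arXiv:2310.03227, 2023.

[14] J. E. Wilkins, Jr., "A note on skewness and kurtosis," *Ann. Math. Statist.*, vol. 15, 1944.

[15] M. Yamada, "Geometrical study of the pair distribution function in the many-body problem," *Prog. Theor. Phys.*, vol. 25, 1961.
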